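# Exact Coderivatives Related to Parametric Extended Trust Region Subproblems with Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the Fréchet and Mordukhovich coderivatives of the normal cone mapping of an intersection of finitely many balls and half-spaces whose radii and right-hand sides are perturbed. The formulas are equalities, use only data at the reference point, and need no constraint qualification. Exteriors of balls are allowed as well, under a sign condition weaker than the Mangasarian–Fromovitz condition. We deduce the exact coderivative of the stationary point map of the extended trust region subproblem. We also show that, for one ball and an unrestricted number of half-spaces, membership in the Mordukhovich coderivative is NP-hard to decide, and the Lipschitz-like property of the stationary point map is coNP-hard to decide.

*2020 Mathematics Subject Classification.* 90C31, 49J53, 90C20.

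*Key words and phrases.* Trust region subproblem, coderivative, normal cone mapping, degenerate constraints, Lipschitzian stability.

## 1. Introduction

An extended trust region subproblem (eTRS) minimizes a quadratic function over a ball cut by further constraints. We study the parametric problem

$$\min\ \tfrac12x^TQx+q^Tx\quad\text{subject to}\quad x\in\mathcal F(b):=\{x\in\mathbb R^n: g_i(x)+b_i\le0,\ i=1,\dots,m\},\tag{1.1}$$

where $Q$ is symmetric and

$$g_i(x):=\alpha_ih(x)+a_i^Tx .$$

Here $\alpha_i\in\mathbb R$ and $a_i\in\mathbb R^n$ are fixed, and $h\colon\mathbb R^n\to\mathbb R$ is a $C^2$ function whose Hessian is positive definite everywhere. In the model case $h=\frac12\|\cdot\|^2$, the signs $\alpha_i>0$, $\alpha_i=0$ and $\alpha_i<0$ give balls, half-spaces and exteriors of balls. This is the class considered by Bienstock and Michalka [1]. The sensitivity analysis of (1.1) rests on the coderivatives of the normal cone mapping

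$$\mathcal N(x,b):=\widehat N(x;\mathcal F(b)).$$

Tran [18, Theorems 3.4 and 4.4] studied these coderivatives for one ball and one half-space. When both constraints are active, those theorems give only upper estimates, except for some sign patterns at the zero normal vector. They also do not cover the case where the feasible set shrinks to a point, at which the normal cone is $\mathbb R^n$.

Exact formulas are known in three situations. For polyhedra they go back to Dontchev and Rockafellar [3], and Huy and Yao [8] obtained them for perturbed polyhedra without regularity assumptions. For a single ball or a single smooth inequality, see Lee and Yen [10], Qui and Yen [16] and Qui [15]. Wang and Hu [19] recently treated the primal-dual KKT map for a single ball. Under the linear independence constraint qualification (LICQ), the chain rules of [13, 14] apply.

For nonlinear constraints without LICQ, less is known. Henrion, Outrata and Surowiec [6] work under the Mangasarian–Fromovitz constraint qualification (MFCQ) and a calmness condition. Gfrerer and Outrata [5] treat a fixed set under metric subregularity and 2-regularity assumptions. Their Example 1 shows that, for general constraints satisfying MFCQ, first and second derivatives at the reference point do not determine the limiting coderivative.

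Our main results, Theorems 3.3 and 4.5, give both coderivatives of $\mathcal N$ exactly, for any $n$ and $m$. If all $\alpha_i\ge0$, they hold at every point of the graph. Thus the multipliers may be nonunique, unbounded or nonexistent, and the Slater, constant rank and metric subregularity conditions may all fail. If some $\alpha_i<0$, we assume condition (A) below, which follows from MFCQ.

The proof uses the classical lifting $x\mapsto(x,h(x))$ and, as in the polyhedral theory, a decomposition by active index sets. The further ingredient is that $v\in\mathcal N(x,b)$ holds exactly when a certain ray meets a polyhedral cone in $\mathbb R^{n+1}$. Limiting normals are then found by perturbing this ray.

Section 2 sets up this reduction. Sections 3 and 4 compute the Fréchet and Mordukhovich coderivatives. Section 5 concerns Lipschitzian stability, and Section 6 concerns complexity.

## 2. Preliminaries

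We write $\widehat N(z;\Omega)$ and $N(z;\Omega)$ for the Fréchet and Mordukhovich normal cones [12]. The Fréchet coderivative of a multifunction $\Phi$ is

$$\widehat D^*\Phi(z,v)(v^*):=\{z^*:(z^*,-v^*)\in\widehat N((z,v);\operatorname{gph}\Phi)\},$$

and the Mordukhovich coderivative $D^*\Phi$ is defined with $N$ in place of $\widehat N$. Besides elementary properties of polyhedral cones, we use three known facts.

- **(F1)** [17, Exercise 6.7] If $\Psi$ is $C^1$ and $\nabla\Psi(z)$ is surjective, then $\widehat N(z;\Psi^{-1}(\Omega))=\nabla\Psi(z)^T\widehat N(\Psi(z);\Omega)$, and likewise for $N$.
- **(F2)** [12, Theorem 4.10] A multifunction $\Phi$ between Euclidean spaces with locally closed graph is locally Lipschitz-like around $(z,v)\in\operatorname{gph}\Phi$ if and only if $D^*\Phi(z,v)(0)=\{0\}$.
- **(F3)** [7] The distance from a point to the solution set of a consistent linear system is at most a constant times the residual, and the constant does not depend on the right-hand side.

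Let $I(x,b):=\{i:g_i(x)+b_i=0\}$. Put $c_i:=(a_i,\alpha_i)\in\mathbb R^{n+1}$, and let $K(J)$ be the convex cone generated by $\{c_i:i\in J\}$, with $K(\emptyset)=\{0\}$. For $y,v\in\mathbb R^n$ define

$$p_{y,v}(\theta):=(v-\theta y,\theta)\quad(\theta\in\mathbb R),\qquad p_{y,v}(\infty):=(-y,1).$$

If $y=\nabla h(x)$, the equation $\sum\lambda_ic_i=p_{y,v}(\theta)$ means

$$\begin{aligned}
&\textstyle\sum\lambda_i\nabla g_i(x)=v,\quad\sum\lambda_i\alpha_i=\theta&&\text{if }\theta\in\mathbb R,\\
&\textstyle\sum\lambda_i\nabla g_i(x)=0,\quad\sum\lambda_i\alpha_i=1&&\text{if }\theta=\infty .
\end{aligned}$$

So finite values of $\theta$ correspond to Lagrange multipliers, and $\theta=\infty$ to singular multipliers.

**Lemma 2.1.** *Let $x\in\mathcal F(b)$, $I=I(x,b)$ and $y=\nabla h(x)$. Then $v\in\mathcal N(x,b)$ if and only if $p_{y,v}(\theta)\in K(I)$ for some $\theta\in(-\infty,\infty]$.*

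*Proof.* Put $\delta(u):=h(x+u)-h(x)-\langle y,u\rangle$. Then $\delta(u)>0$ for $u\ne0$, $\delta(u)=O(\|u\|^2)$ as $u\to0$, and

$$g_i(x+u)+b_i=\langle\nabla g_i(x),u\rangle+\alpha_i\delta(u),\qquad i\in I.\tag{2.1}$$

Suppose $(-y,1)\in K(I)$. Summing (2.1) with the corresponding multipliers gives $\delta(u)\le0$ whenever $x+u\in\mathcal F(b)$. Hence $\mathcal F(b)=\{x\}$ and $\mathcal N(x,b)=\mathbb R^n$, as claimed.

Otherwise, Farkas' lemma gives $u_0$ with $\langle\nabla g_i(x),u_0\rangle+\alpha_i\le0$ for all $i\in I$. Let $u\ne0$ satisfy $\langle\nabla g_i(x),u\rangle\le0$ for all $i\in I$. For small $t>0$, the function $\eta\mapsto\delta(tu+\eta u_0)-\eta$ is positive at $0$ and negative at $t^{3/2}$. So it has a zero $\eta_t\in(0,t^{3/2})$, and $x+tu+\eta_tu_0$ is feasible by (2.1). The tangent cone therefore equals the linearized cone. Its polar $\mathcal N(x,b)$ is generated by $\{\nabla g_i(x):i\in I\}$. □

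From now on, fix $\bar\omega=(\bar x,\bar b,\bar v)\in\operatorname{gph}\mathcal N$, and put

$$\bar I:=I(\bar x,\bar b),\qquad\bar y:=\nabla h(\bar x),\qquad H:=\nabla^2h(\bar x),\qquad\bar p:=p_{\bar y,\bar v}.$$

Consider the condition

$$\lambda\in\mathbb R^{\bar I}_+,\quad\sum_{i\in\bar I}\lambda_i\nabla g_i(\bar x)=0\quad\Longrightarrow\quad\sum_{i\in\bar I}\lambda_i\alpha_i\ge0.\tag{A}$$

It says that $(\bar y,-1)\notin K(\bar I)$. **It holds automatically if all $\alpha_i\ge0$.** It also follows from MFCQ, under which the premise forces $\lambda=0$.

We now introduce the data that appear in the formulas. For $E\subset J\subset\bar I$ and $p\in\mathbb R^{n+1}$, let

$$\begin{aligned}
\Lambda(p;J,E)&:=\Big\{\lambda\in\mathbb R^J:\sum_{i\in J}\lambda_ic_i=p,\ \ \lambda_i\ge0\text{ for }i\in J\setminus E\Big\},\\
K(J,E)&:=\{p:\Lambda(p;J,E)\ne\emptyset\},\\
R(J,E)&:=\{p:\emptyset\ne\Lambda(p;J,E)\subset\mathbb R^J_+\}.
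\end{aligned}$$

Thus $R(J,E)$ consists of the points of $K(J)$ at which the sign constraints indexed by $E$ are redundant. Put

$$\begin{aligned}
\Theta(J,E)&:=\{\theta\in(-\infty,\infty]:\bar p(\theta)\in K(J,E)\},\\
\Theta_+(J,E)&:=\{\theta\in(-\infty,\infty]:\bar p(\theta)\in R(J,E)\},\\
\rho(\theta;J,E)&:=\operatorname{rank}\{c_i: i\in E,\text{ or }\lambda_i>0\text{ for some }\lambda\in\Lambda(\bar p(\theta);J,E)\},\\
W_{y,v}(J,E)&:=\{w:\langle w,v\rangle\le0,\ \langle w,\alpha_iy+a_i\rangle\ge0\text{ for }i\in J,\text{ with equality for }i\in E\}.
\end{aligned}$$

We write $W:=W_{\bar y,\bar v}$ and omit $E$ when it is empty. Note that $\alpha_i\bar y+a_i=\nabla g_i(\bar x)$. With every pair $(x^*,b^*)\in\mathbb R^n\times\mathbb R^m$ we associate

$$u^*:=H^{-1}\Big(x^*-\sum_{i=1}^mb_i^*\nabla g_i(\bar x)\Big).\tag{2.2}$$

**Reduction to rays.** Assume (A) until the end of Section 4. We have $p_{y,v}(\theta)/|\theta|\to(\bar y,-1)\notin K(\bar I)$ as $(y,v)\to(\bar y,\bar v)$ and $\theta\to-\infty$. Hence there are $\beta>0$ and an open neighborhood $U$ of $(\bar y,\bar v)$ such that

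$$p_{y,v}(\theta)\notin K(\bar I)\qquad\text{for }(y,v)\in U,\ \theta\le-\beta/2.\tag{2.3}$$

A *ray* is an affine map $[0,\infty)\to\mathbb R^{n+1}$, and convergence of rays means convergence of their coefficients. Define

$$\ell_{y,v}(\tau):=(-y,1)+\tau(v+\beta y,-\beta),\qquad\bar\ell:=\ell_{\bar y,\bar v}.$$

Then

$$\ell_{y,v}(0)=p_{y,v}(\infty),\qquad\ell_{y,v}(\tau)=\tau\,p_{y,v}(\tau^{-1}-\beta)\quad(\tau>0).\tag{2.4}$$

For $J\subset\bar I$ put

$$T_J(y,v):=\{\tau\ge0:\ell_{y,v}(\tau)\in K(J)\},\qquad\Gamma_J:=\{(y,v)\in U:T_J(y,v)\ne\emptyset\}.$$

By (2.3), $T_J(y,v)\subset[0,2/\beta]$ on $U$. So $\Gamma_J$ is closed in $U$, and it grows with $J$. For $s\in\mathbb R^m$ let $I(s):=\{i:s_i=0\}$, and set

$$G:=\{(y,s,v):s\le0,\ I(s)\subset\bar I,\ (y,v)\in\Gamma_{I(s)}\},\qquad\bar s:=g(\bar x)+\bar b.$$

**Lemma 2.2.** *The graph of $\mathcal N$ is locally closed around $\bar\omega$, and*

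$$(x^*,b^*)\in D^*\mathcal N(\bar\omega)(v^*)\iff(u^*,b^*,-v^*)\in N((\bar y,\bar s,\bar v);G).$$

*The same equivalence holds for $\widehat D^*$ and $\widehat N$.*

*Proof.* The map $(x,b,v)\mapsto(\nabla h(x),g(x)+b,v)$ is a local $C^1$ diffeomorphism. By Lemma 2.1, (2.3) and (2.4), it carries $\operatorname{gph}\mathcal N$ locally onto $G$. If $s_k\to s$, then $I(s_k)\subset I(s)$ for large $k$, so $G$ is locally closed. Now apply (F1). □

We say that $z\in\mathbb R^{n+1}$ *separates* a ray $\ell$ from a cone $C$ if $\langle z,c\rangle\ge0\ge\langle z,\ell(\tau)\rangle$ for all $c\in C$ and $\tau\ge0$. If in addition $\ell(\tau_0)\in C$, the nonpositive affine function $\langle z,\ell(\cdot)\rangle$ vanishes at $\tau_0$. If $\tau_0>0$, it therefore vanishes identically.

**Lemma 2.3.** *Suppose that $\ell_{y,v}$ meets $K(J,E)$. Then $z$ separates $\ell_{y,v}$ from $K(J,E)$ if and only if $z=(w,\langle w,y\rangle)$ with $w\in W_{y,v}(J,E)$.*

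*Proof.* By the preceding observation, a separating vector is orthogonal to $\ell_{y,v}(0)=(-y,1)$. So it has the form $z=(w,\langle w,y\rangle)$. For vectors of this form, $\langle z,c_i\rangle=\langle w,\alpha_iy+a_i\rangle$ and $\langle z,\ell_{y,v}(\tau)\rangle=\tau\langle w,v\rangle$. □

## 3. Fréchet coderivative of $\mathcal N(\cdot)$

For $(y,v)\in\Gamma_J$, define the set of *essential* indices by

$$E_J(y,v):=\{i\in J:(y,v)\notin\Gamma_{J\setminus\{i\}}\}.$$

**Lemma 3.1.** *Let $(y,s,v)\in G$ and $J=I(s)$. Then $(u^*,b^*,-v^*)\in\widehat N((y,s,v);G)$ if and only if*

$$(u^*,-v^*)\in\widehat N((y,v);\Gamma_J),\qquad\operatorname{supp}b^*\subset J,\qquad\{i:b_i^*<0\}\subset E_J(y,v).$$

*Proof.* Three kinds of small variations stay in $G$: moving $(y,v)$ within $\Gamma_J$, moving $s_i$ in either direction for $i\notin J$, and decreasing one $s_i$ with $i\in J\setminus E_J(y,v)$. They yield the three conditions.

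Conversely, let $(y',s',v')\in G$ be close to $(y,s,v)$. Then $I(s')\subset J$, so $(y',v')\in\Gamma_J$. For an essential index $i$, closedness gives $(y',v')\notin\Gamma_{J\setminus\{i\}}$, which forces $s_i'=0$. Hence $\langle b^*,s'-s\rangle\le0$, and sufficiency follows. □

**Lemma 3.2.** *Let $(y,v)\in\Gamma_J$ and $(u^*,v^*)\ne0$. Then $(u^*,-v^*)\in\widehat N((y,v);\Gamma_J)$ if and only if $T_J(y,v)$ is a singleton $\{\tau_0\}$ and*

$$u^*=(1-\beta\tau_0)w,\qquad v^*=\tau_0w\qquad\text{for some }w\in W_{y,v}(J).\tag{3.1}$$

*Proof. Necessity.* Take any $\tau_0\in T_J(y,v)$, and put

$$p_0:=\ell_{y,v}(\tau_0),\qquad d_0:=v+\beta y,\qquad w:=u^*+\beta v^*.$$

Given $d\in\mathbb R^n$ and $p=(\xi,1-\beta\tau)\in K(J)$ with $\tau\ge0$, define $y':=\tau d-\xi$ and $v':=d-\beta y'$. Then $\ell_{y',v'}(\tau)=p$, so $(y',v')\in\Gamma_J$ whenever $(y',v')\in U$. The choice $(d,p)=(d_0,p_0)$ gives $(y,v)$, and

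$$\langle u^*,y'\rangle-\langle v^*,v'\rangle=\langle w,\tau d-\xi\rangle-\langle v^*,d\rangle.\tag{3.2}$$

The pair $(y',v')$ is affine in each of $d$ and $p$ separately, and $p$ ranges over a convex set. By the definition of a Fréchet normal, (3.2) cannot increase when only one of $d,p$ is moved from its base value.

Moving $d$ gives $v^*=\tau_0w$, and then $u^*=(1-\beta\tau_0)w$. In particular $w\ne0$, so $\tau_0$ is unique. Moving $p$ gives $\langle w,\tau d_0-\xi\rangle\le\langle w,y\rangle$. With $z:=(w,\langle w,y\rangle)$, this reads

$$\langle z,p\rangle\ge\tau\langle w,v\rangle,\tag{3.3}$$

with equality at $p_0$. Taking $p=0$ and $\tau=1/\beta$ yields $\langle w,v\rangle\le0$. For $i\in J$ and small $\varepsilon>0$, take $p=(1-\varepsilon\alpha_i)p_0+\varepsilon c_i$, which corresponds to $\tau=(1-\varepsilon\alpha_i)\tau_0$. Then (3.3) gives $\langle z,c_i\rangle\ge0$. Thus $w\in W_{y,v}(J)$.

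*Sufficiency.* Let $(y_k,v_k)\to(y,v)$ in $\Gamma_J$, and choose $\tau_k\in T_J(y_k,v_k)$. This sequence is bounded and its cluster points lie in $T_J(y,v)$, so $\tau_k\to\tau_0$. By Lemma 2.3, $z=(w,\langle w,y\rangle)$ separates $\ell_{y,v}$ from $K(J)$. Hence

$$0\ge\langle z,\ell_{y,v}(\tau_k)-\ell_{y_k,v_k}(\tau_k)\rangle=(1-\beta\tau_k)\langle w,y_k-y\rangle-\tau_k\langle w,v_k-v\rangle.$$

The right-hand side equals $\langle u^*,y_k-y\rangle-\langle v^*,v_k-v\rangle+o(\|y_k-y\|+\|v_k-v\|)$. □

**Theorem 3.3.** *Let $\bar\omega\in\operatorname{gph}\mathcal N$. Assume that all $\alpha_i\ge0$ or, more generally, that (A) holds. Then $(x^*,b^*)\in\widehat D^*\mathcal N(\bar\omega)(v^*)$ if and only if*

$$\operatorname{supp}b^*\subset\bar I,\qquad\Theta(\bar I\setminus\{i\})=\emptyset\ \text{ whenever }b_i^*<0,$$

*and, with $u^*$ given by (2.2), one of the following holds:*

- (a) *$v^*\ne0$, $v^*\in W(\bar I)$, $\Theta(\bar I)=\{\theta\}$ with $\theta$ finite, and $u^*=\theta v^*$;*
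- (b) *$v^*=0$, $u^*\ne0$, $u^*\in W(\bar I)$, and $\Theta(\bar I)=\{\infty\}$;*
- (c) *$v^*=0$ and $u^*=0$.*

*Proof.* Combine Lemmas 2.2, 3.1 and 3.2. By (2.3) and (2.4), the map $\tau\mapsto\tau^{-1}-\beta$, with $0\mapsto\infty$, is a bijection of $T_J(\bar y,\bar v)$ onto $\Theta(J)$. Under it, (3.1) becomes (a) if $\tau_0>0$ and (b) if $\tau_0=0$. □

## 4. Mordukhovich coderivative of $\mathcal N(\cdot)$

In the next four lemmas we fix $E\subset J\subset\bar I$ and write $C:=K(J,E)$ and $R:=R(J,E)$. Let $R^\circ$ be the set of $p\in C$ such that every $\lambda\in\Lambda(p;J,E)$ has $\lambda_i>0$ for all $i\in E$. Then $R^\circ\subset R\subset K(J)\subset C$, and these sets are invariant under positive scaling.

The *trace* of a ray $\ell$ is $T(\ell):=\{\tau\ge0:\ell(\tau)\in C\}$. We call $\ell$ *admissible* if $T(\ell)\ne\emptyset$ and $\ell(T(\ell))\subset R^\circ$.

**Lemma 4.1.** *For $(y,v)\in U$, the ray $\ell_{y,v}$ is admissible if and only if $(y,v)\in\Gamma_J$ and $E\subset E_J(y,v)$. In that case $T(\ell_{y,v})=T_J(y,v)$ and $W_{y,v}(J)=W_{y,v}(J,E)$.*

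*Proof.* Consider the convex set $P:=\{(\tau,\lambda):\tau\ge0,\ \lambda\in\Lambda(\ell_{y,v}(\tau);J,E)\}$. Let $P_\ge$ and $P_>$ be its subsets on which $\lambda_i\ge0$, respectively $\lambda_i>0$, for all $i\in E$.

Admissibility means $P=P_>\ne\emptyset$. The other condition means $P_\ge=P_>\ne\emptyset$. In the latter case $P_>$ is both open and closed in the connected set $P$, so it equals $P$. This proves the equivalence and the equality of the traces.

If $w\in W_{y,v}(J)$ and $(\tau,\lambda)\in P_>$, then

$$0\ge\tau\langle w,v\rangle=\sum_{i\in J}\lambda_i\langle w,\alpha_iy+a_i\rangle.$$

All terms of the sum are nonnegative, so they vanish. Hence $w\in W_{y,v}(J,E)$. □

**Lemma 4.2.** *Put $c_E:=\sum_{i\in E}c_i$.*

- (i) *The set $R$ is closed, and $R+\varepsilon c_E\subset R^\circ$ for every $\varepsilon>0$.*
- (ii) *Adding $\varepsilon c_E$ to a ray changes neither its trace nor the vectors separating it from $C$.*
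- (iii) *If rays $\ell_k$ converge to $\bar\ell$, then for large $k$ there are $(y_k,v_k)\to(\bar y,\bar v)$ and positive numbers $\gamma_k,\sigma_k\to1$ with $\ell_{y_k,v_k}(\tau)=\gamma_k\ell_k(\sigma_k\tau)$ for all $\tau\ge0$. This rescaling preserves admissibility and separating vectors.*

*Proof.* (i) Let $p_k\in R$ and $p_k\to p$. Then $p\in C$. By (F3), every $\lambda\in\Lambda(p;J,E)$ is a limit of points of $\Lambda(p_k;J,E)\subset\mathbb R_+^J$, so $p\in R$. Moreover, $\Lambda(p+\varepsilon c_E;J,E)$ is obtained from $\Lambda(p;J,E)$ by adding $\varepsilon$ to each coordinate in $E$.

(ii) This follows from $\pm c_E\in C$.

(iii) Write $\ell_k(\tau)=P_k+\tau D_k$. The last coordinates of $P_k$ and $D_k$ tend to $1$ and $-\beta$. Choose $\gamma_k,\sigma_k$ so that the last coordinates of $\gamma_kP_k$ and $\gamma_k\sigma_kD_k$ are exactly $1$ and $-\beta$. The other coordinates determine $y_k$ and $v_k$. The last assertion follows from invariance under positive scaling. □

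For $p\in C$ put $M(p):=-N(p;C)$. Since $C$ is polyhedral, it coincides near $p$ with

$$C+\mathbb Rp=\{c:\langle z,c\rangle\ge0\text{ for all }z\in M(p)\},\tag{4.1}$$

and $M(p')\subset M(p)$ for $p'\in C$ near $p$.

The lineality space of (4.1) is $M(p)^\perp$, and it is spanned by the generators of (4.1) that it contains. For $i\in J\setminus E$, we have $-c_i\in C+\mathbb Rp$ exactly when $p-\varepsilon c_i\in C$ for some $\varepsilon>0$, that is, when some $\lambda\in\Lambda(p;J,E)$ has $\lambda_i>0$. The vector $p$ lies in the span of these $c_i$ and of the $c_i$ with $i\in E$. Consequently,

$$\dim M(\bar p(\theta))=n+1-\rho(\theta;J,E),\qquad\theta\in\Theta(J,E).\tag{4.2}$$

By Lemma 3.2, nonzero Fréchet normals to $\Gamma_J$ occur only where the trace is a single point. The next lemma determines which points of a longer trace can be isolated by a perturbation.

**Lemma 4.3.** *Let $\bar\tau\in T(\bar\ell)$ and $p=\bar\ell(\bar\tau)$.*

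- (i) *Suppose that $z\ne0$ separates $\bar\ell$ from $C$, and that $\bar\tau=0$ or $\dim M(p)\ge2$. Then there are rays $\ell_k\to\bar\ell$ and vectors $z_k\to z$ such that $z_k$ separates $\ell_k$ from $C$, $T(\ell_k)=\{\bar\tau\}$ and $\ell_k(\bar\tau)=p$.*
- (ii) *Suppose that $\ell_k\to\bar\ell$, $T(\ell_k)=\{\tau_k\}$ and $\tau_k\to\bar\tau>0$. If each $\ell_k$ is separated from $C$ by some $z_k\ne0$, then $\dim M(p)\ge2$.*

*Proof.* (i) If $\bar\tau=0$, take $z_k=z$ and $\ell_k(\tau)=\bar\ell(\tau)-\tau z/k$.

Let $\bar\tau>0$. Then $z\in M(p)$, and the direction $D$ of $\bar\ell$ is orthogonal to $z$. Choose nonzero $z_k\in\operatorname{ri}M(p)$ with $z_k\to z$. A linear function that is nonnegative on $M(p)$ and vanishes at $z_k$ vanishes on all of $M(p)$. Hence

$$C\cap z_k^\perp\subset M(p)^\perp.\tag{4.3}$$

Since $\dim M(p)\ge2$, the space $M(p)^\perp$ is a proper subspace of the hyperplane $z_k^\perp$. The projections of $D$ onto $z_k^\perp$ converge to $D$, so we can choose $D_k\in z_k^\perp\setminus M(p)^\perp$ with $D_k\to D$. The ray $\ell_k(\tau):=p+(\tau-\bar\tau)D_k$ lies in $z_k^\perp$. By (4.3), it meets $C$ only at $\tau=\bar\tau$.

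(ii) For large $k$ we have $\tau_k>0$. So $z_k$ is orthogonal to the direction $D_k$ of $\ell_k$, and $z_k\in M(\ell_k(\tau_k))\subset M(p)$. If $\dim M(p)\le1$, then $z_k$ spans $M(p)$, and $D_k\in M(p)^\perp$. By the local description (4.1), $\ell_k(\tau)\in C$ for all $\tau$ near $\tau_k$. This contradicts $T(\ell_k)=\{\tau_k\}$. □

**Lemma 4.4.** *The ray $\bar\ell$ is a limit of admissible rays if and only if $\Theta_+(J,E)\ne\emptyset$ and at least one of the following holds:*

- (C1) *$\Theta(J,E)=\Theta_+(J,E)$;*
- (C2) *$\operatorname{rank}\{c_i:i\in J\}\le n$;*
- (C3) *$W(J,E)\ne\{0\}$, and some $\theta\in\Theta_+(J,E)$ satisfies $\theta=\infty$ or $\rho(\theta;J,E)\le n-1$.*

*Proof.* Put $T_+:=\{\tau\ge0:\bar\ell(\tau)\in R\}$. By (2.3), $\Theta_+(J,E)\subset(-\beta/2,\infty]$, so (2.4) identifies this set with $T_+$.

*Sufficiency.* Under (C1), the rays $\bar\ell+c_E/k$ are admissible by Lemma 4.2.

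Under (C2), $C\subset z^\perp$ for some $z\ne0$. Take $\bar\tau\in T_+$ and directions $D_k\notin z^\perp$ converging to the direction of $\bar\ell$. The rays $\tau\mapsto\bar\ell(\bar\tau)+(\tau-\bar\tau)D_k+c_E/k$ have trace $\{\bar\tau\}$ and are admissible.

Under (C3), Lemma 2.3 and (4.2) allow us to apply Lemma 4.3(i) at a point of $T_+$. Adding $c_E/k$ to the resulting rays makes them admissible.

*Necessity.* Let admissible rays $\ell_k$ converge to $\bar\ell$. By Lemmas 4.2(iii) and 4.1, we may assume that their traces are intervals $[\tau_k^-,\tau_k^+]\subset[0,2/\beta]$, and that $\tau_k^\pm\to\tau^\pm$. Since $R$ is closed, $[\tau^-,\tau^+]\subset T_+$. In particular $\Theta_+(J,E)\ne\emptyset$. Suppose that (C2) fails, so that $\operatorname{int}C\ne\emptyset$.

*Case 1: $\bar\ell(\tau^\circ)\in\operatorname{int}C$ for some $\tau^\circ\ge0$.* Let $\tau\in T(\bar\ell)$ and $t\in(0,1]$. Then $\bar\ell$ maps $(1-t)\tau+t\tau^\circ$ into $\operatorname{int}C$. So this number lies in $T(\ell_k)$ for large $k$, and hence in $[\tau^-,\tau^+]$. Letting $t\downarrow0$ gives $T(\bar\ell)=T_+$, that is,

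$$\Theta(J,E)\cap(-\beta,\infty]=\Theta_+(J,E).$$

The set $\Theta(J,E)$ is an interval, because $C$ is a convex cone and $\bar p(\theta+t)=\bar p(\theta)+t\bar p(\infty)$. This interval meets $(-\beta/2,\infty]$ and does not contain $-\beta/2$. Hence (C1) holds.

*Case 2: $\bar\ell$ misses $\operatorname{int}C$.* Then some $z\ne0$ separates $\bar\ell$ from $C$, so $W(J,E)\ne\{0\}$ by Lemma 2.3. Suppose that (C3) fails. Then $\tau^\pm>0$ and $\dim M(\bar\ell(\tau^\pm))\le1$. Both cones $M(\bar\ell(\tau^\pm))$ contain $z$, and they contain no line because $\operatorname{int}C\ne\emptyset$. So $C$ coincides with the half-space $\{c:\langle z,c\rangle\ge0\}$ near both points $\bar\ell(\tau^\pm)$.

For large $k$, the affine function $\langle z,\ell_k(\cdot)\rangle$ is therefore nonnegative at $\tau_k^\pm$, negative just to the left of $\tau_k^-$, and negative just to the right of $\tau_k^+$. This is impossible, so (C3) holds. □

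We can now prove the main result.

**Theorem 4.5.** *Let $\bar\omega\in\operatorname{gph}\mathcal N$. Assume that all $\alpha_i\ge0$ or, more generally, that (A) holds. Given $(x^*,b^*,v^*)$, define $u^*$ by (2.2) and put $E:=\{i:b_i^*<0\}$. Then*

$$(x^*,b^*)\in D^*\mathcal N(\bar\omega)(v^*)$$

*if and only if there is an index set $J$ with $\operatorname{supp}b^*\subset J\subset\bar I$ for which one of the following holds:*

- (a) *$v^*\ne0$, $v^*\in W(J,E)$, and $u^*=\theta v^*$ for a finite $\theta\in\Theta_+(J,E)$ with $\rho(\theta;J,E)\le n-1$;*
- (b) *$v^*=0$, $u^*\ne0$, $u^*\in W(J,E)$, and $\infty\in\Theta_+(J,E)$;*
- (c) *$v^*=0$, $u^*=0$, $\Theta_+(J,E)\ne\emptyset$, and at least one of (C1)–(C3) holds.*

*Proof. Necessity.* By Lemma 2.2, there are points $(y_k,s_k,v_k)\to(\bar y,\bar s,\bar v)$ of $G$ and Fréchet normals $(u_k^*,b_k^*,-v_k^*)\to(u^*,b^*,-v^*)$ to $G$ at these points. Passing to a subsequence, we may assume that $I(s_k)=J$ is constant. Lemma 3.1 gives $\operatorname{supp}b^*\subset J\subset\bar I$ and $E\subset E_J(y_k,v_k)$ for large $k$. By Lemma 4.1, the rays $\ell_k:=\ell_{y_k,v_k}$ are admissible for $(J,E)$. If $(u^*,v^*)=0$, Lemma 4.4 gives (c).

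Otherwise $(u_k^*,v_k^*)\ne0$ for large $k$. Lemmas 3.2 and 4.1 give

$$T(\ell_k)=\{\tau_k\},\qquad(u_k^*,v_k^*)=((1-\beta\tau_k)w_k,\tau_kw_k),\qquad0\ne w_k\in W_{y_k,v_k}(J,E).$$

The vectors $w_k=u_k^*+\beta v_k^*$ converge to some $w\in W(J,E)$, and we may assume $\tau_k\to\bar\tau$. Then $(u^*,v^*)=((1-\beta\bar\tau)w,\bar\tau w)$, so $w\ne0$. Also $\bar\ell(\bar\tau)\in R(J,E)$, since this set is closed.

If $\bar\tau=0$, we obtain (b). If $\bar\tau>0$, Lemmas 2.3 and 4.3(ii) give $\dim M(\bar\ell(\bar\tau))\ge2$. By (4.2), we obtain (a) with $\theta=\bar\tau^{-1}-\beta$.

*Sufficiency.* It is enough to find $(y_k,v_k)\to(\bar y,\bar v)$ with $\ell_{y_k,v_k}$ admissible, together with

$$(u_k^*,-v_k^*)\in\widehat N((y_k,v_k);\Gamma_J),\qquad(u_k^*,v_k^*)\to(u^*,v^*).\tag{4.4}$$

Indeed, put $s_{k,i}:=0$ for $i\in J$ and $s_{k,i}:=\bar s_i-1/k$ for $i\notin J$. Lemmas 4.1 and 3.1 then give $(u_k^*,b^*,-v_k^*)\in\widehat N((y_k,s_k,v_k);G)$, and Lemma 2.2 applies.

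In case (c), use Lemmas 4.4 and 4.2(iii), with $u_k^*=v_k^*=0$.

In case (a) put $\bar\tau:=(\theta+\beta)^{-1}>0$ and $w:=v^*/\bar\tau$. In case (b) put $\bar\tau:=0$ and $w:=u^*$. In both cases $\bar\ell(\bar\tau)\in R(J,E)$ and $(u^*,v^*)=((1-\beta\bar\tau)w,\bar\tau w)$. By Lemma 2.3 and (4.2), Lemma 4.3(i) applies to $z=(w,\langle w,\bar y\rangle)$.

Add $c_E/k$ to the resulting rays and rescale them as in Lemma 4.2(iii). This gives admissible rays $\ell_{y_k,v_k}\to\bar\ell$ with traces $\{\tau_k\}$, where $\tau_k\to\bar\tau$, and separating vectors $z_k\to z$. By Lemma 2.3, $z_k=(w_k,\langle w_k,y_k\rangle)$ with $w_k\in W_{y_k,v_k}(J)$ and $w_k\to w$. By Lemma 3.2, the pairs $(u_k^*,v_k^*):=((1-\beta\tau_k)w_k,\tau_kw_k)$ satisfy (4.4). □

We specialize the theorem to the mapping $\mathcal N(x,r,b)$ of [18], the normal cone to $\{x:\|x\|\le r,\ a^Tx+b\le0\}$. The next result replaces parts (f)–(i) of [18, Theorem 4.4] by an equality, including both kinds of tangency.

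**Corollary 4.6.** *Let $n\ge2$, $a\ne0$, $\|\bar x\|=\bar r>0$, $a^T\bar x+\bar b=0$ and $\bar v\in\mathcal N(\bar x,\bar r,\bar b)$. Put $u^*:=x^*+(r^*/\bar r)\bar x-b^*a$. Then $(x^*,r^*,b^*)\in D^*\mathcal N(\bar x,\bar r,\bar b,\bar v)(v^*)$ if and only if one of the following holds:*

- (a) *$v^*\ne0$, and there are $\theta,\gamma\ge0$ with $\bar v=\theta\bar x+\gamma a$ and $u^*=\theta v^*$ such that*
  - *$\langle v^*,\bar x\rangle=0$ if $\max\{\theta,r^*\}>0$, and $\langle v^*,\bar x\rangle\ge0$ if $r^*<0$;*
  - *$\langle v^*,a\rangle=0$ if $\max\{\gamma,-b^*\}>0$, and $\langle v^*,a\rangle\ge0$ if $b^*>0$;*
  - *if $n=2$, at most one of these two maxima is positive;*
- (b) *$v^*=0$, $\bar x$ is a negative multiple of $a$, $\langle u^*,a\rangle=0$ and $\langle u^*,\bar v\rangle\le0$;*
- (c) *$v^*=0$ and $u^*=0$.*

*Proof.* Take $h=\frac12\|\cdot\|^2$, $c_1=(0,1)$, $c_2=(a,0)$ and $(b_1,b_2)=(-r^2/2,b)$. By (F1), $r^*=-\bar rb_1^*$. Since $c_1$ and $c_2$ are linearly independent, $R(J,E)=K(J)$.

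Case (c) of Theorem 4.5 holds with $J=\{1,2\}$ whenever $u^*=v^*=0$, by (C2). Next, $\infty\in\Theta(J)$ means that $J=\{1,2\}$ and $\bar x$ is a negative multiple of $a$. This gives (b).

In case (a), the multiplier is $\lambda=(\theta,\gamma)$, and $\rho(\theta;J,E)=|E\cup\operatorname{supp}\lambda|$. The cone $W(J,E)$ is largest for $J=\operatorname{supp}\lambda\cup\operatorname{supp}(b_1^*,b_2^*)$. Writing out $v^*\in W(J,E)$ and $\rho\le n-1$ for this $J$ gives the listed conditions. □

**Example 4.7.** Let $\bar x=a=\bar v=e_n$, $\bar r=1$, $\bar b=-1$ and $v^*=e_1$. For $n\ge3$, the triple $(\theta e_1,0,0)$ belongs to the coderivative exactly when $\theta\in[0,1]$. For $n=2$, it belongs exactly when $\theta\in\{0,1\}$. The multiplier set is the same in both cases, so the rank condition in Theorem 4.5(a) cannot be dropped.

## 5. Lipschitzian stability

The stationary point map of (1.1) is

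$$S(Q,q,b):=\{x:0\in Qx+q+\mathcal N(x,b)\}.$$

Let $\bar\pi=(\bar Q,\bar q,\bar b)$, $\bar x\in S(\bar\pi)$ and $\bar\omega=(\bar x,\bar b,-\bar Q\bar x-\bar q)$. Symmetric matrices carry the trace inner product.

**Theorem 5.1.** (i) *If all $\alpha_i\ge0$ or, more generally, if (A) holds, then*

$$D^*S(\bar\pi,\bar x)(\xi^*)=\Big\{\big(\tfrac12(v^*\bar x^T+\bar xv^{*T}),\,v^*,\,b^*\big):(-\xi^*-\bar Qv^*,b^*)\in D^*\mathcal N(\bar\omega)(v^*)\Big\},$$

*where $D^*\mathcal N(\bar\omega)$ is given by Theorem 4.5.*

(ii) *For arbitrary signs of the $\alpha_i$, the map $S$ is locally Lipschitz-like around $(\bar\pi,\bar x)$ if and only if MFCQ holds at $\bar x$ and*

$$(-\bar Qv^*,b^*)\in D^*\mathcal N(\bar\omega)(v^*)\quad\Longrightarrow\quad v^*=0,\ b^*=0.\tag{5.1}$$

*Proof.* (i) The graph of $S$ is the preimage of $\operatorname{gph}\mathcal N$ under $(Q,q,b,x)\mapsto(x,b,-Qx-q)$. The derivative of this map is surjective. Its adjoint sends $(x^*,b^*,-v^*)$ to

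$$\big(\tfrac12(v^*\bar x^T+\bar xv^{*T}),\ v^*,\ b^*,\ x^*+\bar Qv^*\big).$$

Apply (F1).

(ii) Suppose that $S$ is locally Lipschitz-like. Then for small $\varepsilon>0$ there is $x_\varepsilon\in\mathcal F(\bar b+\varepsilon(1,\dots,1))$ with $\|x_\varepsilon-\bar x\|=O(\varepsilon)$. A cluster point $u$ of $(x_\varepsilon-\bar x)/\varepsilon$ satisfies $\langle\nabla g_i(\bar x),u\rangle\le-1$ for all $i\in\bar I$. So MFCQ is necessary. Under MFCQ, condition (A) holds, and the assertion follows from (i), Lemma 2.2 and (F2). □

For the related question of single-valued Lipschitz behavior of stationary points under MFCQ, see Klatte and Kummer [9].

**Remark 5.2.** The formula in (i) differs from the relations in [18, Theorem 5.2], and the sufficient condition [18, Theorem 5.3(vi)] derived from them is not valid as stated. Take $n=2$, $\bar Q=-I_2$, $\bar q=0$, the constraints $\|x\|\le1$ and $x_2\le0$, and $\bar x=e_1$. Both constraints are active, LICQ holds, and $\det\bar Q\ne0$. For $q=\varepsilon e_2$ with $\varepsilon>0$, stationarity requires $(\theta-1)x+(\varepsilon+\gamma)e_2=0$ with $\theta,\gamma\ge0$. This has no solution with $x_1\ne0$, so there is no stationary point near $\bar x$.

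## 6. Complexity results using the coderivative

Theorem 4.5 involves a search over index sets, while Theorem 3.3 does not. We show that this difference is intrinsic unless P = NP. The reduction is in the spirit of the NP-completeness of degeneracy testing in linear programming [2]. The hardness of computing Lipschitz constants of parametric quadratic programs is studied in [11]. Part (iii) below concerns whether a finite local constant exists at all.

**Theorem 6.1.** *Let $h=\frac12\|\cdot\|^2$, and let the constraints be one ball centered at the origin and finitely many half-spaces. Let all data and reference points be rational, with $n$ and $m$ part of the input.*

- (i) *The relation $(x^*,b^*)\in\widehat D^*\mathcal N(\bar\omega)(v^*)$ can be decided in polynomial time.*
- (ii) *For inputs with $v^*\ne0$, deciding whether $(x^*,b^*)\in D^*\mathcal N(\bar\omega)(v^*)$ is NP-complete.*
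- (iii) *Deciding whether $S$ is locally Lipschitz-like around $(\bar\pi,\bar x)$ is coNP-hard, even if $\bar Q=I_n$ and the Slater condition holds.*

*Proof.* The conditions of Theorem 3.3 are checked by $O(m)$ linear programs, which proves (i). In (ii), the equation $u^*=\theta v^*$ determines $\theta$. For a given $J$, condition (a) of Theorem 4.5 is checked by $O(m)$ linear programs and a rank computation. So the problem in (ii) lies in NP.

For hardness we use the NP-complete problem PARTITION [4]: given integers $t_1,\dots,t_\nu$, decide whether $\sum_j\pm t_j=0$ for some choice of signs. For $n\ge\nu+1$, put

$$\bar x:=e_1+\dots+e_\nu,\qquad a_j^\pm:=e_j\pm t_je_{\nu+1}\quad(j=1,\dots,\nu).$$

Take the ball constraint $\frac12\|x\|^2\le\nu/2$, indexed by $0$, and the $2\nu$ constraints $\langle a_j^\pm,x\rangle\le1$. All are active at $\bar x$. The origin is a Slater point, so MFCQ holds. We use two observations.

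- (P1) If a partition exists, then $\bar x$ is the sum of $\nu$ linearly independent vectors among the $a_j^\pm$.
- (P2) If $\bar x$ lies in the span of a subfamily of the $a_j^\pm$ of rank at most $\nu$, then a partition exists.

The first is clear. For the second, a basis chosen from the subfamily must contain exactly one vector for each $j$. All coefficients of $\bar x$ in this basis equal $1$, and coordinate $\nu+1$ gives $\sum_j\pm t_j=0$.

(ii) Take $n=\nu+2$, $\bar v=2\bar x$, $x^*=v^*=e_n$ and $b^*=0$. Then $E=\emptyset$, $\theta=1$, and $v^*\in W(J)$ for every $J$. By Theorem 4.5, membership holds if and only if some $J$ satisfies

$$(\bar x,1)\in K(J),\qquad\rho(1;J)\le\nu+1.$$

Every representation of $(\bar x,1)$ uses $c_0=(0,1)$, which is not in the span of the other $c_i$. By (P1) and (P2), such a $J$ exists exactly when a partition exists.

(iii) Take $n=\nu+1$, $\bar Q=I_n$ and $\bar q=-\bar x$, so that $\bar v=0$. We show that (5.1) fails exactly when a partition exists. By MFCQ, $\Theta_+(J,E)\subset\Theta(\bar I)=\{0\}$, so case (b) of Theorem 4.5 does not occur. In case (a), a solution of the inclusion in (5.1) would satisfy $-v^*=\sum b_i^*\nabla g_i(\bar x)$ with $0\ne v^*\in W(J,E)$. This gives the contradiction

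$$-\|v^*\|^2=\sum b_i^*\langle v^*,\nabla g_i(\bar x)\rangle\ge0.$$

Hence (5.1) fails if and only if some $b^*\ne0$ with $\sum b_i^*\nabla g_i(\bar x)=0$ satisfies case (c) for some $J$.

Suppose that a partition exists. Put $b_0^*=-1$, put $b_i^*=1$ on the $\nu$ indices from (P1), and let the other components vanish. For $J=\operatorname{supp}b^*$, the $n$ vectors $c_i$, $i\in J$, are linearly independent. So $0\in\Theta_+(J,E)$ and (C2) holds.

Conversely, suppose that such $b^*$ and $J$ exist. By MFCQ, $b^*$ has a negative component. Since $\sum b_i^*c_i=\bar p(b_0^*)$, we get

$$b_0^*\in\Theta(J,E)\setminus\Theta_+(J,E).$$

Thus (C1) fails, and $b_0^*\ne0$ because $\Theta_+(J,E)=\{0\}$. So $\bar x$ lies in the span of the family $\mathcal A:=\{a_i:i\in\operatorname{supp}b^*,\ i\ne0\}$.

Under (C2), $\mathcal A$ has rank at most $n-1=\nu$, since $0\in J$. Under (C3), take $0\ne w\in W(J,E)$. The terms of $\sum b_i^*\langle w,\nabla g_i(\bar x)\rangle=0$ are nonnegative, so $w\perp\mathcal A$, and again the rank is at most $\nu$. By (P2), a partition exists. Theorem 5.1(ii) completes the proof. □

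## 7. Conclusions

Theorems 3.3 and 4.5 determine both coderivatives of the normal cone mapping of (1.1) from data at the reference point. They need no constraint qualification when the constraints are convex, and only condition (A) otherwise. They yield the exact coderivative of the stationary point map and the complexity results of Section 6.

The method uses two features of the model: the constraint Hessians are multiples of one positive definite matrix, and all right-hand sides are perturbed while the $a_i$ and $\alpha_i$ stay fixed. Ellipsoids of different shapes, and perturbations of centers or normal vectors, are not covered.
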